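# A SHARP COMPLEXITY THRESHOLD FOR THE EXTENDED LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study extended linear complementarity problems in which differences of feasible points are assumed to satisfy the $P_*(\kappa)$ inequality, the standard relaxation of monotonicity. Horizontal problems given by a square $P_*(\kappa)$ pair can be solved in polynomial time for every fixed $\kappa$. We show that for rectangular matrices the complexity changes at exactly $\kappa=1/4$. If $\kappa<1/4$ and the problem is solvable, every KKT point of its bilinear program is a solution. If $\kappa\le 1/4$ and the data are rational, a sequential linear programming algorithm finds a solution, or shows that there is none, in polynomial time. For every fixed $\kappa>1/4$, deciding solvability is NP-hard under randomized reductions. This holds even for equations with $0,\pm1$ data that have at most one complementary solution for every right-hand side.

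**Key words.** Complementarity problems, sufficient matrices, handicap, bilinear program, NP-hardness.

**AMS subject classifications.** 90C33, 90C60, 68Q17

## 1. Introduction

Much of the complexity theory of the linear complementarity problem (LCP) is organized around one parameter. Kojima, Megiddo, Noma and Yoshise [11] weakened positive semidefiniteness to the $P_*(\kappa)$ property and solved the resulting LCPs in time polynomial in $\kappa$ and the input length. The matrices that have this property for some $\kappa$ are exactly the sufficient matrices [19], and the theory carries over to the square horizontal LCP [2]. The dependence on $\kappa$ has recently been improved by rescaling [9] and by a sharper use of Newton steps [12]. All of this work has $n$ equations for $n$ complementary pairs.

Mangasarian and Pang [13] dropped that restriction in their extended linear complementarity problem (XLCP). They observed that monotonicity makes the associated bilinear program convex, whatever the shape of the matrices. They also gave a finite sequential linear programming (SLP) method for problems all of whose KKT points are solutions. Their results on sufficient pairs concern square matrices, and Gowda [10] extended the structural part of that theory to rectangular ones. We address the computational question that remains: how far can monotonicity be relaxed before the XLCP becomes intractable?

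Given $m\times n$ matrices $M,N$ and a polyhedron $C\subseteq\mathbb R^m$, put
$$\mathrm{FEA}(M,N,C)=\{(x,y)\in\mathbb R^{2n}_+ : Mx-Ny\in C\}.$$
The XLCP $(M,N,C)$ asks for a point of this set with $x^Ty=0$. For $u,v\in\mathbb R^n$ write
$$\pi_+(u,v)=\sum_i\max(u_iv_i,0),\qquad \pi_-(u,v)=\sum_i\max(-u_iv_i,0).$$
For $\kappa\ge0$, the $P_*(\kappa)$ inequality is
$$\pi_-(u,v)\le(1+4\kappa)\,\pi_+(u,v).\tag{1}$$
We call $(M,N,C)$ a *$P_*(\kappa)$ triple* if (1) holds whenever $(u,v)$ is the difference of two feasible points. For $\kappa=0$ this is the convexity condition of [13, Proposition 2.1]. We call $(M,N)$ a *$P_*(\kappa)$ pair* if (1) holds whenever $Mu-Nv=0$. In that case $(M,N,\{q\})$ is a $P_*(\kappa)$ triple for every $q$. As usual, these properties are promises about the input, which an algorithm need not verify.

The answer to our question is $\kappa=1/4$. Section 2 shows that below this value the bilinear program of a solvable problem has no spurious KKT points. Section 3 gives a polynomial algorithm up to and including it. Sections 4 and 5 show that a polynomial algorithm for any fixed larger value would imply NP = RP. Thus, apart from the endpoint, the range of $\kappa$ in which the method of [13] is guaranteed to work on solvable problems is the whole tractable range.

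The LCP is known to be NP-complete for $P_0$-matrices [11], but these need not satisfy (1) for any $\kappa$. The $P$-matrix LCP cannot be NP-hard unless NP = coNP [14], because for square problems uniqueness for all right-hand sides forces existence. Our hard instances show that uniqueness alone, even with a small constant $\kappa$, gives no such protection. We know of no earlier NP-hardness result for a $P_*(\kappa)$ class. We make no claim about the complexity of the square $P$-matrix LCP.

## 2. The Bilinear Program

Write $z=(x,y)$ and $f(z)=x^Ty$. The bilinear program of [13] minimizes $f$ over $\mathrm{FEA}(M,N,C)$. Our positive results rest on the following estimate. Without the term $T$ it is familiar from interior-point theory [11]. That term is what allows us to reach $\kappa=1/4$.

**Lemma 2.1.** *Let $(M,N,C)$ be a $P_*(\kappa)$ triple, let $z$ be feasible, and let $z^*$ be a solution. Put*
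$$\sigma_i=x_iy_i^*+y_ix_i^*,\qquad S=\sum_i\sigma_i,\qquad T=\sum_i\min(x_iy_i,\sigma_i).$$
*Then $\nabla f(z)^T(z^*-z)=S-2f(z)$ and $S+4\kappa T\le(1+4\kappa)f(z)$.*

*Proof.* The equation is immediate. For $(u,v)=z-z^*$ we have $u_iv_i=x_iy_i-\sigma_i$. Hence $\pi_+=f(z)-T$ and $\pi_-=S-T$. Substitute these in (1). □

**Proposition 2.2.** *Let $(M,N,C)$ be a $P_*(\kappa)$ triple with $\kappa<1/4$. If the XLCP is solvable, then every KKT point of the bilinear program solves it.*

*Proof.* At a KKT point $z$ we have $0\le\nabla f(z)^T(z^*-z)\le(4\kappa-1)f(z)$. Thus $f(z)=0$. □

By [13, Theorem 4.1], the SLP method of Mangasarian and Pang therefore ends at a solution of every such problem. Solvability has to be assumed, since the feasible set could be a single noncomplementary point.

The proposition fails at $\kappa=1/4$. Take $n=2$ and the equations $x_1=y_1=y_2$ and $2x_1+x_2=2$. The null space is spanned by $u=(1,-2)$, $v=(1,1)$, so (1) holds with $\kappa=1/4$. The feasible points are $x=(t,2-2t)$, $y=(t,t)$ for $0\le t\le1$, and there $f=2t-t^2$. Hence $t=0$ is a solution and $t=1$ is a spurious KKT point.

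## 3. A Polynomial SLP Algorithm

The spurious point in this example lies on the boundary of the feasible set. We keep away from the boundary by applying linear programming steps to a potential function of the Tanabe–Todd–Ye type [11, 18].

Assume that the data are rational and that $C$ is given by linear inequalities. One linear program tests feasibility, so assume that the XLCP is feasible. Its solution set is a union of faces of a pointed polyhedron, and so it contains a vertex if it is nonempty. Add upper bounds of polynomial length on all variables, large enough to retain every vertex, and call the resulting polytope $X$. Choose an integer $L\ge n$, polynomial in the input length, such that all nonzero coordinates of vertices of $X$ lie in $[2^{-L},2^L]$.

Let $J$ index the coordinates of $z$ that do not vanish identically on $X$. We may assume $J\neq\emptyset$, since otherwise $0$ is a solution. Put
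$$\varepsilon=\frac{2^{-2L}}{4n^2},\qquad \tau=\frac1{44n^2},\qquad \Psi(z)=9n^2\ln f(z)-\sum_{j\in J}\ln z_j .$$

**An SLP Algorithm.** For each $j\in J$ find a vertex of $X$ with $z_j>0$, and start from the average of these vertices. Then repeat the following steps.

- If $f(z)<\varepsilon$, select the smaller variable in each pair $(x_i,y_i)$. Return a vertex of $X$ that minimizes the sum of the selected variables.
- Otherwise, let $w$ be an optimal vertex of the linear program
$$\text{minimize}\ \ \nabla\Psi(z)^Tw\qquad\text{subject to}\ \ z+w\in X,\quad -z\le w\le z.\tag{2}$$
If the optimal value exceeds $-1/2$, report that the XLCP has no solution.
- Replace $z$ by $z+\tau w$, rounded as described in the proof below.

**Theorem 3.1.** *For a rational $P_*(\kappa)$ triple with $\kappa\le1/4$, the algorithm finds a solution or correctly reports that none exists. It takes $O(n^4L)$ iterations and polynomial time.*

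*Proof.* If $f(z)<\varepsilon$, the selected variables sum to less than $2^{-L}$ at $z$. They therefore vanish at the returned vertex, which is a solution.

Next suppose that a solution $z^*\in X$ exists. We show that (2) has value at most $-1/2$. Let $K$ be the largest of $1$ and the ratios $z_j^*/z_j$, $j\in J$. Since one of $x_i^*,y_i^*$ is zero, $\sigma_i\le Kx_iy_i$, and so $T\ge S/K$. Lemma 2.1, applied with $\kappa=1/4$, gives
$$\frac S{f(z)}-2\le-\frac2{K+1}\le-\frac1K .$$
Consequently
$$\nabla\Psi(z)^T(z^*-z)\le-\frac{9n^2}K-(K-1)+2n\le-\frac K2,$$
because $9n^2/K+K/2\ge3n$. The vector $(z^*-z)/K$ is feasible for (2), which proves the claim.

Now let $w$ be feasible for (2) with value at most $-1/2$. Then $f(z+\tau w)\le f(z)+\tau\nabla f(z)^Tw+\tau^2f(z)$. We also have $\ln(1+t)\le t$, and $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$. It follows that
$$\Psi(z+\tau w)-\Psi(z)\le-\frac\tau2+(9n^2+2n)\tau^2\le-\frac1{176n^2}.$$

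Unless the algorithm stops at once, the initial value of $\Psi$ is $O(n^2L)$. At the new point, $\Psi$ is below its initial value, $f\ge\varepsilon/4$, and all coordinates are at most $2^L$. Hence its coordinates in $J$ are at least $2^{-O(n^2L)}$.

Write this point as a convex combination of at most $2n+1$ vertices of $X$, which takes polynomial time [16]. Round the weights to $O(n^2L)$ binary digits, keeping them nonnegative with sum one. With a large enough constant, this changes $\Psi$ by at most $1/(400n^2)$. All iterates then have polynomial length, and each iteration lowers $\Psi$ by at least $1/(400n^2)$. Since $\Psi\ge-O(n^2L)$ as long as $f\ge\varepsilon$, the iteration bound follows. No logarithm needs to be evaluated, because $\nabla\Psi$ is rational. □

## 4. Problems Above the Threshold

We now state the main result. A 3-CNF formula is one with at most three literals in each clause.

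**Theorem 4.1.** *Fix $\kappa>1/4$. From a 3-CNF formula $\varphi$ one can compute, in deterministic polynomial time, matrices $M,N$ and a vector $q$ with entries in $\{0,\pm1\}$ such that the following statements hold.*

*(a) The solutions of the XLCP $(M,N,\{q\})$ are in bijection with the satisfying assignments of $\varphi$.*

*(b) If $\varphi$ has at most one satisfying assignment, then every nonzero $(u,v)$ with $Mu-Nv=0$ satisfies both (1) and $\pi_+(u,v)>0$.*

This section gives the construction and proves (a). Part (b) is proved in Section 5.

To see where the constant comes from, consider a probability vector in which every two entries are declared complementary. Let $d$ be a direction whose entries sum to zero, and let $s$ be its second largest absolute entry. Summing the products over ordered pairs of distinct indices gives
$$\pi_-=\tfrac12\|d\|_1^2,\qquad \pi_+=\tfrac12\|d\|_1^2-\|d\|_2^2\ \ge\ \tfrac14\|d\|_1^2-s\|d\|_1 .\tag{3}$$
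The inequality holds because no entry exceeds $\|d\|_1/2$ in absolute value. So $\pi_-/\pi_+$ is at most about $2=1+4\cdot\frac14$, unless $d$ has two large entries. We link many probability vectors by linear equations in such a way that two large entries, on average, yield two satisfying assignments.

The construction uses known tools. The encoding of a formula by a polynomial comes from probabilistically checkable proofs [3, 4], with the vanishing certificate of [1, 5]. Tables indexed by planes appear in [15], and equations between marginals are those of [17]. The additional difficulty here is that (1) must hold for every signed null vector, however its mass is distributed.

Choose a rational $\delta\in(0,1/12)$ with $2/(1-12\delta)\le1+4\kappa$. Let $h\ge2$ be the least integer such that $h^{h^2}$ is at least the number of variables of $\varphi$. Put
$$k=h^2,\qquad r=3k+2,\qquad D=6h.$$
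Let $p$ be the least prime with $p\ge10^6r^8D^3/\delta^4$, let $F$ be the field with $p$ elements, and put
$$\gamma=\frac Dp,\qquad \beta=\frac1{24rD}.\qquad\text{Then}\quad\sqrt\gamma\le\frac{\delta^2}{1000\,r^4D}.\tag{4}$$
Denote by $\mathcal P_j$ the set of polynomials over $F$ in $j$ variables that have degree at most $D$ in each variable. Both $|F^r|$ and $|\mathcal P_2|$ are $h^{O(h^2)}$, which is polynomial in the size of $\varphi$. We use the elementary fact that a nonzero polynomial of total degree $t$ vanishes on at most a fraction $t/p$ of all points.

**Lemma 4.2.** *One can compute in polynomial time sets $\mathcal A_\xi\subseteq\mathcal P_2$, for $\xi\in F^{3k}$, with the following properties. Call $G\in\mathcal P_r$ a* certificate *if $G(\xi,\cdot,\cdot)\in\mathcal A_\xi$ for all $\xi$.*

*(a) Certificates are in bijection with the satisfying assignments of $\varphi$.*

*(b) If $G\in\mathcal P_r$ and $G(\xi,\cdot,\cdot)\in\mathcal A_\xi$ for at least half of all $\xi$, then $G$ is a certificate.*

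*Proof.* Let $H=\{0,\dots,h-1\}\subseteq F$ and $Z(t)=\prod_{c\in H}(t-c)$. After adding variables that are fixed by unit clauses, we may index the variables of $\varphi$ by $H^k$. Write $\xi=(\xi^1,\xi^2,\xi^3)$ with blocks in $F^k$.

For $e=1,2,3$ put $\Phi_e(\xi,a)=a_e^2-a_e$. Define $\Phi_4(\xi,a)$ by interpolation on $H^{3k}\times\{0,1\}^3$, with degree less than $h$ in each $\xi_i$ and at most one in each $a_e$. Its value there is $1$ if assigning $a_1,a_2,a_3$ to the variables $\xi^1,\xi^2,\xi^3$ gives some variable two different values or falsifies a clause. Otherwise its value is $0$.

Regard $G$ as a polynomial in its last two variables. It has $(D+1)^2\ge2(3+12k)$ coefficients, each in $\mathcal P_{3k}$. Name $3+12k$ of them $A_1,A_2,A_3$ and $Q_{ei}$, where $1\le e\le4$ and $1\le i\le3k$. For each named coefficient $W$, reserve another coefficient $W'$.

Assign to each named $W$ a bound $b_l(W)$ on its degree in $\xi_l$. For $A_e$ the bound is $h-1$ in block $e$ and $0$ elsewhere. For $Q_{ei}$ it is $h-1$ when $l<i$ and $D$ otherwise. Consider the equations
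$$W'=W\prod_l\xi_l^{\,D-b_l(W)},\qquad \Phi_e(\xi,A_1,A_2,A_3)=\sum_iZ(\xi_i)Q_{ei},\tag{5}$$
together with the vanishing of all unused coefficients. Evaluated at a point $\xi$, these are conditions on the coefficients of $G(\xi,\cdot,\cdot)$, and they define $\mathcal A_\xi$.

For any $G\in\mathcal P_r$, each equation has degree at most $4D$ in each $\xi_l$. Since $4rD/p<1/2$, an equation that holds at half of the points is a polynomial identity. This proves (b).

For a certificate, the first identities in (5) enforce the degree bounds and determine the $W'$. The second identities show that each $\Phi_e(\xi,A_1,A_2,A_3)$ vanishes on $H^{3k}$. Thus the $A_e$ are the interpolants, in their respective blocks, of a single satisfying assignment.

Conversely, take these interpolants for a satisfying assignment. Divide $\Phi_e$, which then has degree at most $2h$ in each variable, successively by $Z(\xi_1),Z(\xi_2),\dots$. The last remainder has degree less than $h$ in each variable and vanishes on $H^{3k}$, so it is zero. The quotients $Q_{ei}$ obey the degree bounds.

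The quotients are also unique. Suppose that $\sum_iZ(\xi_i)Q_i=0$, with the $Q_i$ obeying the bounds. Comparing degrees in $\xi_1$ gives $Q_1=0$, then comparing degrees in $\xi_2$ gives $Q_2=0$, and so on. This proves (a). □

From now on, all lines and planes in $F^r$ are parallel to the coordinate axes. A *flat* is a point, a line or a plane. A *label* of a $j$-dimensional flat is an element of $\mathcal P_j$, regarded as a function on that flat. A label of the plane $\{\xi\}\times F^2$ is *forbidden* if it lies outside $\mathcal A_\xi$.

For each plane $\Pi$ and each of its labels $g$, take a real unknown $\mu_\Pi(g)$. Impose the following linear equations:

- $\sum_g\mu_\Pi(g)=1$ for each plane $\Pi$;
- $\mu_\Pi(g)=0$ if $g$ is forbidden;
- for each line $\ell$ and each label $b$ of $\ell$, the sum of $\mu_\Pi(g)$ over all $g$ with $g|_\ell=b$ is the same for every plane $\Pi\supset\ell$.

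Index the complementary pairs by the triples $(\Pi,g,g')$ with $g\ne g'$, and put
$$x_{\Pi,g,g'}=\mu_\Pi(g),\qquad y_{\Pi,g,g'}=\mu_\Pi(g').$$
To eliminate $\mu$, choose one copy of each unknown among the $x$ and $y$. Set the other copies equal to it, and write the equations above in the chosen copies. The result is a system $Mx-Ny=q$ of polynomial size with entries in $\{0,\pm1\}$.

*Proof of Theorem 4.1(a).* In a solution each $\mu_\Pi$ is a unit vector. It thus selects one label for each plane, none of them forbidden, and the selected labels agree on common lines. Any two lines through a point lie in a common plane, so the labels define a single function on $F^r$. This function has degree at most $D$ on every line. Interpolation in one variable after another shows that it belongs to $\mathcal P_r$, and so it is a certificate. Conversely, the restrictions of a certificate to the planes give a solution. Now apply Lemma 4.2(a). □

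## 5. The $P_*(\kappa)$ Property

Throughout the proof of Theorem 4.1(b), fix a nonzero vector $(u,v)$ with $Mu-Nv=0$. It corresponds to real vectors $d_\Pi$ that sum to zero, vanish on forbidden labels, and have equal marginals on common lines. Let $d_\ell$ and $d_\omega$ be the marginals on a line $\ell$ and on a point $\omega$. Both are well defined. For a flat $U$, let $s_U$ be the second largest absolute entry of $d_U$, counting multiplicities.

A *flag* is a triple $\omega\in\ell\subset\Pi$. Unless stated otherwise, $\mathbb E$ averages over a uniformly random flag. Each of its three members is then uniformly distributed. Scale $(u,v)$ so that
$$\mathbb E\|d_\Pi\|_1^2=1.\tag{6}$$
Marginals do not increase the $1$-norm, so $\mathbb E\|d_\ell\|_1^2\le1$ as well. In view of (3), our aim is to bound $\mathbb E s_\Pi^2$.

We use the Efron–Stein inequality [8] in the following form. For a real function $\chi$ on $F^j$,
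$$\operatorname{Var}\chi\le j\cdot\bigl(\text{the average over all lines }\ell\text{ of }\operatorname{Var}(\chi|_\ell)\bigr).\tag{7}$$

The first lemma shows that large entries survive the passage between a flat and most of its subflats. Let $(U,V)$ stand for either $(\Pi,\ell)$ or $(\ell,\omega)$. A *fiber* is the set of labels of $U$ with a given restriction to $V$. In each fiber, add up the absolute entries of $d_U$, omitting one largest entry. Let $\eta(U,V)$ be the maximum of these sums over all fibers.

For a threshold $\theta>0$, define the *list* of a flat by
$$\Lambda(U)=\{g:|d_U(g)|>\theta\}.$$
A flag is *good* if restriction maps $\Lambda(\Pi)$ bijectively onto $\Lambda(\ell)$, and $\Lambda(\ell)$ bijectively onto $\Lambda(\omega)$.

**Lemma 5.1.** *For both choices of $(U,V)$ we have $\mathbb E(s_U-s_V)^2\le4\gamma$. Moreover, for some $\theta\in[\delta,2\delta]$, the fraction of flags that are not good is at most $8\sqrt\gamma/\delta^2$.*

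*Proof.* Suppose that the absolute entries in a fiber have sum $t$ and maximum $a$. Then the sum of $|d_U(g)d_U(g')|$ over ordered pairs $g\neq g'$ in that fiber is at least $t^2-at\ge(t-a)^2$. Given $U$, two distinct labels have the same restriction to the random $V$ with probability at most $D/p=\gamma$. Writing $\eta=\eta(U,V)$, we get
$$\mathbb E\eta^2\le\gamma\,\mathbb E\|d_U\|_1^2\le\gamma.\tag{8}$$

Each absolute entry of $d_V$ is within $\eta$ of the largest absolute entry in its fiber. All other entries in that fiber have absolute value at most $\eta$. Hence both $s_U$ and $s_V$ are within $\eta$ of the second largest fiber maximum. So $|s_U-s_V|\le2\eta$, and the first assertion follows.

The same facts show that $\Lambda(U)$ maps bijectively onto $\Lambda(V)$ provided that $\eta<\theta$ and no absolute entry of $d_U$ lies in $[\theta-\eta,\theta+\eta]$. Fix $U$ and $V$, and choose $\theta$ uniformly in $[\delta,2\delta]$. We claim that this proviso fails with probability at most $4\eta\|d_U\|_1/\delta^2$.

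If $\eta\le\delta/2$, only absolute entries of size at least $\delta/2$ matter. There are at most $2\|d_U\|_1/\delta$ of them, and each causes failure with probability at most $2\eta/\delta$. If $\eta>\delta/2$, the claimed bound exceeds one, since $\|d_U\|_1\ge\eta$.

By (6), (8) and the Cauchy–Schwarz inequality, the bound has mean at most $4\sqrt\gamma/\delta^2$. Add the two choices of $(U,V)$ and take a value of $\theta$ that is no worse than average. □

Fix such a $\theta$. The next lemma is the low-degree test of [3, 4]. We include the standard argument in order to have explicit constants. The *distance* between two functions is the fraction of points at which they differ.

**Lemma 5.2.** *Let $\psi:F^r\to F$, and let $B\subseteq F^r$ have density at most $\beta$. Suppose that on every line, $\psi$ agrees outside $B$ with a polynomial of degree at most $D$. Then $\psi$ is within distance $1/(4D)$ of some $G\in\mathcal P_r$.*

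*Proof.* We show by induction on $j\le r$ that, in dimension $j$, density at most $2\beta(1-\gamma)^j$ implies distance at most $6j\beta$. This suffices, since $(1-\gamma)^r\ge1/2$ and $6r\beta=1/(4D)$. The case $j=0$ is trivial.

For $j\ge1$, slice $F^j$ according to the last coordinate, and take the $D+1$ slices in which $B$ is sparsest. In each of them the density of $B$ is at most $p/(p-D)=1/(1-\gamma)$ times its overall density. The induction hypothesis therefore gives a polynomial on each of these slices. Interpolate them to obtain $G\in\mathcal P_j$.

Consider a line in the last direction whose points in the chosen slices lie outside $B$ and satisfy $\psi=G$. On such a line, $\psi=G$ everywhere outside $B$. So the distance $\lambda$ between $\psi$ and $G$ satisfies
$$\lambda\le(D+1)\bigl(2\beta+6(j-1)\beta\bigr)+2\beta\le12rD\beta=\tfrac12 .$$

Let $\chi$ be the indicator of $\psi\ne G$. On any line, the polynomial given by the hypothesis either equals the restriction of $G$ or agrees with it in at most $D$ points. Thus $\chi$ is constant on the line outside $B$, apart from at most $D$ points. By (7) and $\gamma\le\beta$,
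$$\lambda(1-\lambda)\le j(2\beta+\gamma)\le3j\beta .$$
Since $\lambda\le1/2$, we conclude that $\lambda\le6j\beta$. □

We now show that each member of a typical list extends to a certificate. The lists behave like an approximate covering of $F^r$, and we lift paths to it. Approximate coverings are studied in general by Dinur and Meshulam [7], although we need none of their results.

**Lemma 5.3.** *If $\varphi$ has at most one satisfying assignment, then $s_o\le2\delta$ for at least half of the points $o\in F^r$.*

*Proof.* Call a point *good* if all $r(r-1)$ flags through it are good. For points $o$ and $\omega$, put
$$\omega^j=(\omega_1,\dots,\omega_j,o_{j+1},\dots,o_r),\qquad 0\le j\le r.$$
Let $B(o)$ be the set of $\omega$ for which some $\omega^j$ is not good. If $o$ and $\omega$ are independent and uniform, then each $\omega^j$ is uniform. By Lemma 5.1 and (4), the mean density of $B(o)$ is at most $8r^3\sqrt\gamma/\delta^2\le\beta/2$. Hence $B=B(o)$ has density at most $\beta$ for at least half of the points $o$. Fix such a point. It suffices to prove that $|\Lambda(o)|\le1$.

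For $\omega\notin B$, let $c_j$ be the line in direction $j$ through $\omega^j$. It also contains $\omega^{j-1}$, and restriction gives bijections
$$\Lambda(\omega^{j-1})\longleftarrow\Lambda(c_j)\longrightarrow\Lambda(\omega^j).$$
These carry any $a=a_0\in\Lambda(o)$ successively to elements $a_j\in\Lambda(\omega^j)$. Define $\psi_a(\omega)=a_r$ for $\omega\notin B$, and put $\psi_a=0$ on $B$. If $a\ne a'$, then $\psi_a$ and $\psi_{a'}$ differ at every point outside $B$.

For $\omega\notin B$ we have the following rule:

($*$) If $\Pi\supset c_j$, and $g\in\Lambda(\Pi)$ satisfies $g(\omega^{j-1})=a_{j-1}$, then $g(\omega^j)=a_j$.

Indeed, $g|_{c_j}$ belongs to $\Lambda(c_j)$, so it is the label used to define $a_j$.

We first check that $\psi_a$ satisfies the hypothesis of Lemma 5.2. Let $\ell$ be a line in direction $i$ that contains a point $\omega\notin B$. For $j\ge i$, let $\ell_j$ be the line in direction $i$ through $\omega^j$. Thus $\ell_i=c_i$ and $\ell_r=\ell$. For $j>i$, let $\Pi_j$ be the plane through $\omega^j$ in directions $i$ and $j$. It contains $\ell_{j-1}$, $\ell_j$ and $c_j$.

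Let $b_i\in\Lambda(\ell_i)$ be the label with value $a_{i-1}$ at $\omega^{i-1}$. Obtain $b_j$ from $b_{j-1}$ through the bijections
$$\Lambda(\ell_{j-1})\longleftarrow\Lambda(\Pi_j)\longrightarrow\Lambda(\ell_j).$$
By ($*$) and induction, $b_j(\omega^j)=a_j$ for all $j\ge i$. In particular $b_r(\omega)=\psi_a(\omega)$. None of $\omega^{i-1}$, $a_{i-1}$, $\ell_j$, $\Pi_j$ depends on $\omega_i$. Therefore $b_r$ is the same for all $\omega\in\ell\setminus B$, and it agrees with $\psi_a$ on that set. Lemma 5.2 now gives $G_a\in\mathcal P_r$ within distance $1/(4D)$ of $\psi_a$.

Next we show that $G_a$ is a certificate. Let $\Pi=\{\xi\}\times F^2$ contain a point $\omega\notin B$. The point $\omega^{r-2}$ lies in $\Pi$, and both it and $a_{r-2}$ depend only on $\xi$. Let $g_\xi\in\Lambda(\Pi)$ be the label with value $a_{r-2}$ at that point. Two applications of ($*$) show that $g_\xi=\psi_a$ on $\Pi\setminus B$. Also $g_\xi\in\mathcal A_\xi$, because $d_\Pi$ vanishes on forbidden labels.

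The set $B\cup\{\psi_a\ne G_a\}$ has density at most $1/(2D)$. For at least half of all $\xi$, its density in $\{\xi\}\times F^2$ is therefore at most $1/D$. For these $\xi$, the polynomials $G_a(\xi,\cdot,\cdot)$ and $g_\xi$ agree on a fraction at least $1-1/D>2\gamma$ of the plane, and so they are equal. By Lemma 4.2(b), $G_a$ is a certificate.

Finally, if $a\ne a'$, the distance between $\psi_a$ and $\psi_{a'}$ is at least $1-\beta>2/(4D)$. Hence $G_a\ne G_{a'}$. By Lemma 4.2(a) there is at most one certificate, so $|\Lambda(o)|\le1$. □

It remains to exclude the possibility that the other half of the points carries large values of $s$.

*Proof of Theorem 4.1(b).* By (7) and Lemma 5.1, $\operatorname{Var}(s_\omega)\le4r\gamma$. Let $o$ be a uniform point independent of $\omega$. By Lemma 5.3, $s_o\le2\delta$ with probability at least $1/2$. Therefore
$$\mathbb E\max(s_\omega-2\delta,0)^2\le2\,\mathbb E(s_\omega-s_o)^2=4\operatorname{Var}(s_\omega)\le16r\gamma .$$
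Passing from points to lines and then to planes by Lemma 5.1, and using (4), we obtain
$$(\mathbb Es_\Pi^2)^{1/2}\le2\delta+4\sqrt{r\gamma}+4\sqrt\gamma\le3\delta .$$
Let $\nu$ be the number of planes. Sum (3) over all planes, and use (6) and the Cauchy–Schwarz inequality. This gives
$$\pi_-(u,v)=\frac\nu2,\qquad \pi_+(u,v)\ge\nu\Bigl(\frac14-3\delta\Bigr)>0 .$$
Thus $\pi_-/\pi_+\le2/(1-12\delta)\le1+4\kappa$. □

### 5.1. The threshold and its consequences

We use the theorem of Valiant and Vazirani [20] in the following form. A randomized polynomial-time procedure turns a formula into a list of 3-CNF formulas. If the input is unsatisfiable, so is every formula on the list. If it is satisfiable, then with probability at least $2/3$ some formula on the list has exactly one satisfying assignment. Consequently, a polynomial algorithm that decides satisfiability for formulas with at most one satisfying assignment implies NP = RP.

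**Theorem 5.4.** *Fix $\kappa\ge0$, and consider the problem of deciding solvability of the XLCP for rational $P_*(\kappa)$ triples.*

*(a) If $\kappa\le1/4$, the problem can be solved in polynomial time.*

*(b) If $\kappa>1/4$, it cannot be solved in polynomial time unless* NP = RP. *This remains true when $C$ is a single point, all data lie in $\{0,\pm1\}$, $(M,N)$ is a $P_*(\kappa)$ pair, and the XLCP $(M,N,\{q'\})$ has at most one solution for every $q'\in\mathbb R^m$.*

*Proof.* Part (a) is Theorem 3.1. For (b), apply Theorem 4.1 to a formula with at most one satisfying assignment. The difference of two solutions for the same $q'$ is a null vector with $\pi_+=0$, so it is zero. The instance therefore has all the stated properties, and it is solvable exactly when the formula is satisfiable. □

*Remark.* Appending pairs constrained only by $x_i=y_i$ preserves both parts of Theorem 4.1. Hence part (b) of Theorem 5.4 also holds for nearly square problems, with $m\le n+n^{\alpha}$ for any fixed $\alpha>0$.

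The square horizontal problem with a $P_*(\kappa)$ pair is only a reformulation of the standard LCP [2]. Our last result indicates that no such reformulation exists for rectangular pairs, even if $\kappa$ is allowed to become arbitrarily large.

**Corollary 5.5.** *Fix $\kappa>1/4$. Unless the polynomial hierarchy collapses, the problems in Theorem 5.4(b) cannot be decided by a polynomial-time algorithm that calls an arbitrary subroutine for solving square horizontal LCPs with row sufficient pairs. In particular, they do not reduce in polynomial time to the $P$-matrix LCP.*

*Proof.* A feasible square problem with a row sufficient pair is solvable [13, Section 4.1]. Each call therefore has an answer that can be checked in polynomial time: either a vertex solution or a Farkas certificate of infeasibility. A nondeterministic machine can guess and check these answers, and accept if the algorithm reports that there is no solution.

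Combined with Theorem 4.1, this machine accepts all unsatisfiable formulas and rejects all uniquely satisfiable ones. Running it on every formula of a Valiant–Vazirani list gives an Arthur–Merlin protocol for unsatisfiability. The existence of such a protocol collapses the polynomial hierarchy [6]. □

We do not know whether the hardness persists when $m-n$ is bounded by a constant.
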